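# All or Nothing: Boundary Types in Nonparametric Estimation of Mixtures of Logit Models

Claude

*Autonomous unpublished manuscript*

An unrestricted maximum likelihood fit of a mixture of logit models can contain *boundary types*: customers with infinite coefficients who choose only from a consideration set. We ask whether such types persist in large samples when the population has none, and answer the question for two standard specifications. With three or more products and continuous, bounded features, they disappear. With probability tending to one, every maximizer gives them weight exactly zero, so the nonparametric maximum likelihood estimator exists as an ordinary distribution. It also estimates choice probabilities from $T$ purchases at the uniform rate $T^{-1/2+o(1)}$, with no tuning. When brand dummies are added, both conclusions reverse, even if all true brand effects are zero. Every maximizer then consists entirely of boundary types, and the error is larger by a power of $T$. The first result also gives a consistent test for the presence of boundary types in the population.

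*Key words*: nonparametric maximum likelihood, mixture of logit, boundary types, consideration sets

## 1. Introduction

Mixtures of logit models are a standard description of customer demand, and estimating them nonparametrically spares the analyst from guessing the shape of the mixing distribution. Jagabathula, Subramanian and Venkataraman (2020), henceforth JSV, compute the best fitting mixture with the conditional gradient (CG) algorithm. They observe that the search must include limits of logit models whose coefficients diverge. They call these limits boundary types and show that each one screens products before choosing.

For a single offer-set, JSV prove that a boundary type is optimal at every iteration if the products are in convex position or if some feature is binary. They leave multiple offer-sets to heuristics, and they find boundary types in both of their case studies. This raises a question of interpretation. *If no customer in the population uses a consideration set, will the estimator keep reporting some as the data accumulate?*

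One might expect that it will. Boundary types are the sharpest functions available, so they seem best placed to fit noise. We show that the answer depends on the specification.

**Summary of key results.**

1. *Continuous features give no boundary types.* For at least three products, with probability $1-O(T^{-c})$, no maximizer of the likelihood contains a boundary type (Theorem 2). This is our main result. It implies that the CG algorithm eventually discards all boundary types, and it yields a consistent test (Corollaries 1 and 2).
2. *The estimator needs no regularization.* In the same setting, its uniform error is at most $T^{-1/2+o(1)}$ (Theorem 1).
3. *Brand dummies give only boundary types.* For any number of products and any sample size, every maximizer consists of boundary types (Theorem 3). Its error is at least $T^{-1/2+\gamma}$ for a fixed $\gamma>0$ (Theorem 4).

## 2. Relevant literature

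**Existence of likelihood estimators.** For a single logit model, existence is governed by separation of the data (Albert and Anderson 1984, Candès and Sur 2020). In a mixture, one component can diverge even though the data are far from separable. The geometric theory of Lindsay (1983) gives existence once the set of components has been closed, and JSV describe that closure for the logit. Lu and Saito (2022) study the closure of mixed logit at the population level. We know of no earlier result on the large-sample probability that the estimator uses the added components.

**Convergence rates.** The closest work is Li, Zhang and Bing (2026), on mixtures of binary logistic regressions. They note that the unrestricted estimator need not exist. They therefore confine the coefficients to a ball, with a radius chosen according to the tails of the truth, and obtain near-parametric rates. Our Theorems 1 and 2 show that no constraint is needed with three or more products and continuous features. Theorems 3 and 4 cover their binary model when it has an intercept, and show that the constraint cannot then be dropped. Unconstrained estimators are known to behave well in Gaussian location mixtures (Zhang 2009, Polyanskiy and Wu 2020, Han, Martínez León and Qian 2026). There, however, a component sent to infinity explains none of the data.

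**Random coefficient choice models.** Fox et al. (2012) prove identification of the mixed logit. Ichimura and Thompson (1998) and Gu and Koenker (2022) study likelihood estimation over deterministic binary rules. The exchange argument in Theorem 3 is of the kind used by Gu and Koenker, combined with the Gumbel representation of the logit (McFadden 1974).

**Gaussian persistence.** We borrow two ideas. Molchan (1999) bounds the probability that a process stays below a level through the location of its maximum. Aurzada and Dereich (2013) remove drifts from such probabilities by a Cameron–Martin shift.

## 3. Problem Setup and Formulation

There are $n\ge2$ products with $D$ features each. Only differences matter, so we subtract the features of product $n$. An offer-set is then a vector $x=(x_1,\dots,x_{n-1})\in\mathbb R^m$, where $m=(n-1)D$ and $x_n=0$. In period $t\in[T]$ we observe an offer-set $x^t$ and one purchase $y^t\in[n]$, as in the simulation study of JSV.

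A *logit type* and a *boundary type* are, respectively, functions of the form
$$f_\omega(x,j)=\frac{\exp(\omega^\top x_j)}{\sum_{\ell}\exp(\omega^\top x_\ell)},\qquad f_{\omega,\theta}=\lim_{r\to\infty}f_{\omega+r\theta},$$
with $\omega\in\mathbb R^D$ and $\theta$ a unit vector. Let $\mathcal F$ be the set of all types, and write $d_\theta=f_{0,\theta}$. The *radius* $\operatorname{rad}(f)$ is $|\omega|$ for a logit type and $\infty$ for a boundary type. A mixing distribution $Q$ over types has choice probabilities $g_Q=\int f\,dQ$.

Write $P_Th=T^{-1}\sum_t h(x^t,y^t)$. A nonparametric maximum likelihood estimator (NPMLE) is any $\hat Q$ that maximizes $P_T\log g_Q$, and we put $\hat g=g_{\hat Q}$. One exists because, by Theorem 2 of JSV, the restriction of $\mathcal F$ to the observed offer-sets is compact. The values $\hat g(x^t,y^t)$ are unique by strict concavity. The first-order condition is
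$$\Psi(f):=P_T(f/\hat g)\le1\quad\text{for all }f\in\mathcal F,\qquad\text{with equality }\hat Q\text{-almost surely}.\tag{1}$$

The pairs $(x^t,y^t)$ are i.i.d. with law $P$. Given $x^t$, the purchase is drawn from $g(x^t,\cdot)$, where $g=g_{Q_0}$.

**Assumption 1 (Continuous features).** *The offer-set has a bounded density $p$ that vanishes outside a compact convex set $K$ with $0$ in its interior. For some $c>0$ and $\kappa\ge0$, $p(x)\ge c\operatorname{dist}(x,\partial K)^\kappa$ on $K$.*

**Assumption 2 (No true boundary types).** *$Q_0$ is a distribution over logit types, and $|\omega|$ has finite moments of all orders.*

Assumption 1 covers i.i.d. uniform or truncated normal features. Assumption 2 covers the plain logit, latent class models, and normal or lognormal coefficients. For $h$ on $K\times[n]$, we write $\|h\|_q^q=\sum_j\int|h(x,j)|^qp(x)\,dx$, and $\|h\|_\infty$ for the supremum of $|h|$.

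## 4. Theoretical analysis of the estimator

### 4.1. Convergence rate of the estimator

We first show that mass on types of large radius is visible in the choice probabilities.

**Lemma 1 (Large types cannot cancel).** *Let $n\ge3$ and let Assumption 1 hold. For each integer $k\ge1$ there are $C$ and $R_0\ge1$ such that, for all mixing distributions $Q,Q'$ and all $R\ge R_0$,*
$$Q(\operatorname{rad}>R)\le C\Big(R^{D/2}\|g_Q-g_{Q'}\|_2+R^{-k}+\int\min\{1,(\operatorname{rad}/R)^k\}\,dQ'\Big).$$

A type of large radius switches abruptly between two products when they tie. With $n=2$, the opposite type cancels the switch: $\frac12(d_\theta+d_{-\theta})=f_0$, and the lemma is false. With a third product, a tie for first place under $\theta$ is a tie for last place under $-\theta$, so nothing cancels.

The lemma forces any mixture close to the truth to be smooth, apart from a very small remainder. This gives the rate.

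**Theorem 1 (Near-parametric convergence).** *Let $n\ge3$ and let Assumptions 1 and 2 hold. For each $\eta>0$ there is $C$ such that, with probability at least $1-1/T$, every NPMLE satisfies*
$$\|\hat g-g\|_\infty\le CT^{-1/2+\eta}.$$

### 4.2. Characterization of the recovered mixture types

Lemma 1 and Theorem 1 imply that boundary types receive little weight. Our main result is that they receive none.

**Theorem 2 (Continuous features $\implies$ No boundary types).** *Let $n\ge3$ and let Assumptions 1 and 2 hold. For each $a>0$ there are $C,c>0$ such that, with probability at least $1-CT^{-c}$,*
$$\Psi(f)\le1-1/T\quad\text{for every type with }\operatorname{rad}(f)>T^a.$$
*On this event, every NPMLE is a distribution over logit types with $|\omega|\le T^a$.*

The effect comes from pooling offer-sets. When $n=3$ and $D\ge2$, every offer-set is almost surely in convex position. By Corollary 1 of JSV, each period taken alone would favor a boundary type.

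The proof compares $\Psi$ with a Gaussian process. Let $\nu$ be the measure on $K\times[n]$ with density $p(x)/g(x,j)$. Let $W$ be the isonormal process on $L^2(\nu)$, that is, the centered Gaussian process with $\mathbb E\,W(h)W(h')=\langle h,h'\rangle:=\int hh'\,d\nu$. We take a version that is continuous on $\mathcal F$. By Theorem 1, the increments of $\sqrt T\,\Psi$ are close to those of $W$, plus a data-dependent drift with Lipschitz constant $T^{o(1)}$. The next result handles all such drifts at once.

**Proposition 1.** *There are $C,c_1>0$ such that, for all $L\ge1$ and $0<\epsilon<1$, the probability that some unit vector $\theta$ satisfies*
$$W(f)-W(d_\theta)\le L\big(\|f-d_\theta\|_1+\epsilon\big)\quad\text{for all }f\in\mathcal F\tag{2}$$
*is at most $CL^{2D+8}\epsilon^{c_1}$.*

Two comparisons drive the proof. First, $d_\theta$ must hold up against the other boundary types, and very few directions do. Second, it must hold up against the logit types $f_{\theta/\delta}$ at every small scale $\delta$. Boundary types depend on $x$ only through $x/|x|$, whereas logit types also depend on $|x|$. Each scale therefore brings noise that is independent of all boundary types, and with it a new chance to beat $d_\theta$.

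### 4.3. Consequences for computation and testing

**Corollary 1 (The CG algorithm discards boundary types).** *On the event of Theorem 2, run Algorithm 1 of JSV with the log-likelihood loss, solving both of its steps exactly. From some iteration on, it generates only logit types and gives weight zero to every boundary type found earlier.*

**Corollary 2 (A consistent test).** *Let $n\ge3$, let Assumption 1 hold, and fix $0<a<1/(2D)$. Reject when $\hat Q(\operatorname{rad}>T^a)>0$. Under Assumption 2, the rejection probability tends to zero. If instead $Q_0$ gives mass $\pi_0\in(0,1)$ to boundary types, then $\hat Q(\operatorname{rad}>T^a)\ge c\pi_0$ with probability tending to one, where $c>0$ does not depend on $Q_0$.*

## 5. Analysis of the recovered distribution with brand dummies

We now let the utility of product $j$ be $\mu_j+\omega^\top x_j$, with $\mu_n=0$, and mix over $(\mu,\omega)$. This is the specification of JSV's second case study. Logit types, boundary types and the NPMLE are defined as before, with the parameter $(\mu,\omega)$.

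**Theorem 3 (Brand dummies $\implies$ Only boundary types).** *Let $n\ge2$ and $T\ge1$. Suppose that, for each $j\ne\ell$, the first coordinates of $x^t_j-x^t_\ell$, $t\in[T]$, are distinct. Then, for any purchases and any weights $c_t>0$, no logit type maximizes $\sum_tc_tf(x^t,y^t)$ over types $f$. In particular, every NPMLE gives mass one to boundary types.*

The hypothesis holds almost surely under Assumption 1. In this specification, therefore, finding boundary types in the fit says nothing about the population. Adding the dummies also has a statistical cost.

**Theorem 4 (Brand dummies $\implies$ Slower convergence).** *Let $n\ge2$ and let Assumption 1 hold. Let $Q_0$ be any distribution over logit types with $Q_0(\omega\neq0)>0$. There is $\gamma>0$, depending only on $n$ and $D$, such that with probability tending to one every NPMLE with brand dummies satisfies*
$$\|\hat g-g\|_1\ge T^{-1/2+\gamma}.$$

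All four theorems apply to the same data when $n\ge3$ and the truth is a single logit with $\mu=0$ and $\omega\ne0$.

## 6. Conclusions

With continuous features and at least three products, the unrestricted estimator eventually reports no spurious consideration sets and converges at a nearly parametric rate. With a full set of brand dummies, it reports only boundary types and converges more slowly.

Our results concern exact maximizers, bounded features and one purchase per period, and we have not optimized the exponents. They leave open binary choice without an intercept, and specifications with some binary features but no full set of dummies.

## Appendix A: Proofs of theoretical results

### A.1. Preliminaries

The constants $C,c>0$ may change from line to line. They may depend on $n,D,p,Q_0$ and on fixed exponents such as $a,\eta,k$. In Lemma 1 they do not depend on $Q_0$.

The truth always gives positive mass to logit types, so $g\ge c$ on $K\times[n]$. Also $P(g_Q/g)=1$ and $P|h/g|=\|h\|_1$. Fix $b>0$ such that $p$ is bounded below on $\{x:|x_j|\le2b\text{ for all }j\}$. Put
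$$b_1=\max_{x\in K}\max_{j,\ell}|x_j-x_\ell|,\qquad \sigma(u)=\frac1{1+e^{-u}},\qquad\Delta=\sqrt{\frac{\log T}{T}}.$$

**Covering numbers.** With or without dummies, there is $V=V(n,D)$ such that
$$N(\epsilon,\mathcal F,L^2(P'))\le C\epsilon^{-V}\quad\text{for all probability measures }P'\text{ and }0<\epsilon<1.\tag{A.1}$$
To see this, put $s_\ell=\sigma(\omega^\top(x_j-x_\ell))$. Then $f_\omega(x,j)=[1+\sum_{\ell\ne j}(1/s_\ell-1)]^{-1}$, whose partial derivatives in $s_\ell$ lie in $[0,1]$. Each $s_\ell$ ranges over a monotone transform of a finite-dimensional space of functions of $(x,j)$, which is a VC-subgraph class. Finally, every type is a pointwise limit of logit types with rational parameters.

**Uniform deviations.** Let $\mathcal A$ consist of the functions $(v+\tau_1g_{Q_1}-\tau_2g_{Q_2})/g$, where $\tau_1,\tau_2\in[0,1]$ and each $v(\cdot,j)$ lies in the unit ball of $C^m(K)$. That ball has log covering number $O(1/\epsilon)$ in the supremum norm (van der Vaart and Wellner 1996, Theorem 2.7.1). By this fact, (A.1) and Dudley's bound, $\mathcal A$ has Rademacher complexity $O(T^{-1/2})$, since taking mixtures does not increase that complexity. The contraction and bounded differences inequalities now give, with probability at least $1-1/T$,
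$$|(P_T-P)s|+|(P_T-P)s^2|+\big|(P_T-P)|s|\big|\le C\Delta\quad\text{for all }s\in\mathcal A.\tag{A.2}$$

**Distances between types.** Without dummies, each $\theta^\top(x_j-x_\ell)$, $j\ne\ell$, has a density bounded uniformly over unit vectors $\theta$. Hence $f_{\omega,\theta}=d_\theta$ almost everywhere, and
$$\|f_{r\theta}-d_\theta\|_1\le C/r,\qquad\|d_\theta-d_{\theta'}\|_1\le C|\theta-\theta'|.\tag{A.3}$$
In the other direction,
$$\|d_\theta-d_{\theta'}\|_1\ge c|\theta-\theta'|\quad\text{if }|\theta-\theta'|\le1.\tag{A.4}$$
Indeed, the two types disagree when $\theta^\top x_1>0>\theta'^\top x_1$ and both give negative utility to $x_2,\dots,x_{n-1}$.

Since $\langle f-f',f-f'\rangle\le C\|f-f'\|_1$, the inequalities of Dudley and Borell and (A.1) give, for each fixed $C'$ and all $0<\delta<1$,
$$\Pr\Big(\sup_{\|f-f'\|_1\le C'\delta}|W(f)-W(f')|>\delta^{1/3}\Big)\le C\delta.\tag{A.5}$$

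### A.2. Proof of Lemma 1: Large types cannot cancel

We construct a linear functional that is nearly zero on types of small radius and positive on all others.

Take a smooth, radial, compactly supported $\psi_0$ on $\mathbb R^D$ with integral one. Let $\psi=(-\nabla^2)^k(\psi_0*\psi_0)$, where $\nabla^2$ is the Laplacian, and choose $\psi_0$ so that $\psi$ is supported in the ball of radius $b$. At frequencies of length $|t|$, the Fourier transform of $\psi$ is $\hat\psi(t)=t^{2k}\hat\psi_0(t)^2\ge0$.

Let $X_2,\dots,X_{n-1}$ be independent and uniform on the ball of radius $b$. This list is nonempty because $n\ge3$. For $R\ge1$, define
$$\Lambda_R(h)=\mathbb E\int X_2^\top\nabla\psi(v)\;h\big((v/R,X_2,\dots,X_{n-1}),1\big)\,dv.$$
By Cauchy–Schwarz, $|\Lambda_R(h)|\le CR^{D/2}\|h\|_2$.

Consider $\omega=r\theta$ with $r>0$, and put
$$\alpha=r/R,\qquad U_j=\theta^\top X_j,\qquad \ell=\log\Big(1+\sum_{j=2}^{n-1}e^{rU_j}\Big).$$
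The law of $(U_j)$ does not depend on $\theta$. For $h=f_\omega$, the last factor in the integrand is $\sigma(\alpha\theta^\top v-\ell)$. The logistic density $\sigma'$ has Fourier transform $S(t)=\pi t/\sinh(\pi t)$. Integration by parts and Fourier inversion give
$$\Lambda_R(f_\omega)=\mathbb E\Big[-U_2\,\frac{\alpha}{2\pi}\int\hat\psi(\alpha t)S(t)\cos(t\ell)\,dt\Big]=A(\alpha)\,\mathbb E\Big[-U_2\,\chi_\alpha\Big(\frac{\ell}{1+\alpha}\Big)\Big].\tag{A.6}$$
Here
$$A(\alpha)=\frac{\alpha}{2\pi}\int\hat\psi(\alpha t)S(t)\,dt=\frac1{2\pi}\int\hat\psi(t)S(t/\alpha)\,dt,$$
and $\chi_\alpha$ is the characteristic function of the probability density proportional to
$$u^{2k}\,\hat\psi_0(\lambda u)^2\,S((1-\lambda)u),\qquad\lambda=\alpha/(1+\alpha).$$

The function $A$ is positive and increasing, and $A(\alpha)\le C\min\{1,\alpha^k\}$. Both $\hat\psi_0$ and $S$ decay rapidly, and one of $\lambda$ and $1-\lambda$ is at least $1/2$. So the densities above depend continuously on $\lambda\in[0,1]$ in $L^1$, and they form a compact family. It follows that, uniformly in $\alpha$, $\chi_\alpha(u)\to1$ as $u\to0$ and $\chi_\alpha(u)\to0$ as $u\to\infty$.

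Now let $\min\{r,R\}\to\infty$. If $\max_jU_j<0$, then $\ell/(1+\alpha)\to0$. If $\max_jU_j>0$, then
$$\frac{\ell}{1+\alpha}\ge\frac{\max_jU_j}{1/r+1/R}\to\infty.$$
The last expectation in (A.6) therefore tends to $\mathbb E[-U_2\mathbf 1\{\max_jU_j<0\}]>0$. Choose $R_0$ so that it exceeds half this limit whenever $r,R\ge R_0$. For $R\ge R_0$ we obtain
$$c\,\mathbf 1\{\operatorname{rad}(f)>R\}-CR^{-k}\le\Lambda_R(f)\le C\min\{1,(\operatorname{rad}(f)/R)^k\}.$$
These bounds extend to $\omega=0$ and to boundary types by bounded convergence. Integrate the lower bound against $Q$ and the upper bound against $Q'$, and apply the bound on $|\Lambda_R(g_Q-g_{Q'})|$. □

### A.3. Proof of Theorem 1: Near-parametric convergence

Fix $\eta\in(0,1)$.

**Claim.** *If $\rho>0$ and $\|g_Q-g\|_2\le\rho$, then $(g_Q-g)/g\in C\rho^{1-\eta}\mathcal A$.*

*Proof.* Put $\beta=\eta/(3m+\kappa+D)$ and $R=\rho^{-\beta}$, and take an integer $k\ge2m+1/\beta$. If $R<R_0$, then $\rho\ge c$, and the claim holds because $(g_Q-g)/g\in\mathcal A$. Otherwise, Lemma 1 with $Q'=Q_0$ and Assumption 2 give
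$$\tau:=Q(\operatorname{rad}>R)\le C(R^{D/2}\rho+R^{-k})\le CR^D\rho.$$
Write $g_Q-g=v+\tau g_{Q_1}$, where $v=\int_{\operatorname{rad}\le R}f\,dQ-g$. Then $\|v\|_2\le\rho+\tau\le CR^D\rho$. The $k$th derivatives of $f_\omega$ in $x$ are at most $C|\omega|^k$, so those of $v$ are at most $CR^k$.

Let $B$ be a ball centered at $0$ with $2B\subset K$. Fix $(x,j)\in K\times[n]$ and put $\delta=R^{-2}$. By convexity and Assumption 1, $p\ge c\delta^\kappa$ on $x+\delta(B-x)$. Let $q$ be the Taylor polynomial of degree $k-1$ of $w\mapsto v(x+\delta w,j)$ at $0$. On $B-x$ the remainder is at most $C(R\delta)^k=CR^{-k}$. Hence
$$\|q\|_{L^2(B-x)}\le C\delta^{-(m+\kappa)/2}\|v\|_2+CR^{-k}.$$
By equivalence of norms on polynomials of degree less than $k$, the coefficients of $q$ obey the same bound, uniformly in $x\in K$. Thus all derivatives of $v$ of order at most $m$ are bounded on $K$ by
$$CR^{2m}\big(R^{m+\kappa+D}\rho+R^{-k}\big)\le C\rho^{1-\eta}.$$
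Since also $\tau\le C\rho^{1-\eta}$, the claim follows. □

Work on the event (A.2). Put $s=(\hat g-g)/g$ and $\rho=\|\hat g-g\|_2$. Since $s\le C$, we have $\log(1+s)\le s-cs^2$. Optimality gives $P_T\log(1+s)\ge0$, and so $P_Ts^2\le CP_Ts$. Recall that $Ps=0$. If $s\in M\mathcal A$ with $M\le C$, it follows that
$$\rho^2\le Ps^2\le P_Ts^2+CM^2\Delta\le CM\Delta.\tag{A.7}$$
If $\rho=0$, the Claim gives $s=0$. Otherwise we may take $M=C\rho^{1-\eta}$, which yields $\rho\le C\Delta^{1/(1+\eta)}$. Therefore
$$\|\hat g-g\|_\infty\le CM\le C\Delta^{(1-\eta)/(1+\eta)}.$$
As $\eta$ is arbitrary, the theorem follows. □

### A.4. Proof of Proposition 1

No constant in this proof depends on $L$ or $\epsilon$. Put $r=r_0/L^2$, where $r_0\le1$ is a small constant. We will have $c_1\le1$, so the result is trivial unless $\epsilon\le r^4$, which we assume.

Take a maximal $\epsilon$-separated set $\theta_1,\dots,\theta_N$ on the unit sphere, so that $N\le C\epsilon^{-(D-1)}$. Let $M_i=\max_{|\theta-\theta_i|\le\epsilon}W(d_\theta)$. If (2) holds for some $\theta$ within $\epsilon$ of $\theta_i$, then
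$$W(f)\le M_i+CL\big(\|f-d_{\theta_i}\|_1+\epsilon\big)\quad\text{for all }f\in\mathcal F.\tag{A.8}$$
By (A.3), this implies the event
$$A_i=\big\{W(d_\theta)\le M_i+C_1L(|\theta-\theta_i|+\epsilon)\text{ for all unit }\theta\big\}.$$

**Step 1: few directions survive comparison with boundary types.** We show that, for every $\zeta>0$,
$$\sum_i\Pr(A_i)\le C_\zeta L^{2D}\epsilon^{-\zeta}.\tag{A.9}$$

Let $S_i=\{x:\min_{j\ne\ell}|\theta_i^\top(x_j-x_\ell)|\le b_1r\}$. For $\theta$ in the cap $|\theta-\theta_i|\le r$, we have $d_\theta=d_{\theta_i}$ outside $S_i$. Put $h_i=\lambda L\,d_{\theta_i}\mathbf 1_{S_i}$, where $\lambda$ is a constant. On the cap, $\langle h_i,d_{\theta_i}-d_\theta\rangle$ is comparable to $\lambda L$ times the probability that $d_\theta$ and $d_{\theta_i}$ disagree. By (A.3) and (A.4), we can fix $\lambda$ so that
$$2C_1L|\theta-\theta_i|\le\phi_i(\theta):=\langle h_i,d_{\theta_i}-d_\theta\rangle\le CL|\theta-\theta_i|$$
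on the cap. Moreover, $\langle h_i,h_i\rangle\le CL^2r\le C$.

On $A_i$, the function $W(d_\theta)-\phi_i(\theta)$ is at most $M_i+C_1L\epsilon-C_1L|\theta-\theta_i|$ on the cap, and its maximum there is at least $M_i-CL\epsilon$. So all its maximizers on the cap lie within $C_2\epsilon$ of $\theta_i$, where $C_2$ does not depend on $r_0$.

Let $B_i$ be the event that all maximizers of $W(d_\theta)$ itself on the cap lie within $C_2\epsilon$ of $\theta_i$. We have shown that if $W$ satisfies $A_i$, then $W+\langle h_i,\cdot\rangle$ satisfies $B_i$. The Cameron–Martin formula and Hölder's inequality give, for each $q>1$,
$$\Pr(A_i)\le\mathbb E\big[\mathbf 1_{B_i}e^{W(h_i)-\langle h_i,h_i\rangle/2}\big]\le C_q\Pr(B_i)^{1/q}.$$

Take $r_0$ small enough that $C_2\epsilon\le r/2$. Suppose that $B_i$ and $B_l$ both occur and $|\theta_i-\theta_l|\le r/2$. A maximizer for either cap then lies in the other cap. The two caps therefore share a maximizer, and $|\theta_i-\theta_l|\le2C_2\epsilon$. Since the net is $\epsilon$-separated, any set of diameter $r/2$ contains at most $C$ points $\theta_i$ for which $B_i$ occurs. Thus $\sum_i\Pr(B_i)\le Cr^{-(D-1)}$, and
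$$\sum_i\Pr(A_i)\le C_qN^{1-1/q}\big(Cr^{-(D-1)}\big)^{1/q}.$$
Taking $q$ close to one proves (A.9).

**Step 2: a surviving direction loses to a logit type.** Fix $i$ and a large constant $\Gamma$. Put $\delta_k=r\Gamma^{-k}$ for $k=1,\dots,J$, where $J$ is the largest integer with $r\Gamma^{-J}\ge\epsilon^{1/2}$. Since $r\ge\epsilon^{1/4}$,
$$J\ge\frac{\log(1/\epsilon)}{4\log\Gamma}-1.\tag{A.10}$$
Define $u_k=(f_{\theta_i/\delta_k}-d_{\theta_i})/\sqrt{\delta_k}$. By (A.5), outside a single event of probability at most $C\epsilon$, we have $M_i\le W(d_{\theta_i})+\epsilon^{1/3}$ for all $i$. In that case, (A.8) and (A.3) imply
$$W(u_k)\le\epsilon^{1/12}+CL\sqrt{\delta_k}\le C_3\quad\text{for all }k\le J.\tag{A.11}$$

Let $\Pi$ be conditional expectation under the finite measure $\nu$, given $(x/|x|,j)$. It fixes every $d_\theta$, and it is a contraction in $L^1(\nu)$ and $L^\infty(\nu)$. Put $u_k'=u_k-\Pi u_k$. By (A.3), both $u_k$ and $u'_k$ have $L^1$ norm at most $C\delta_k^{1/2}$ and $L^\infty$ norm at most $2\delta_k^{-1/2}$. Hence
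$$|\langle u_k,u_l\rangle|+|\langle u'_k,u'_l\rangle|\le C\Gamma^{-|k-l|/2},\tag{A.12}$$
with $C$ independent of $\Gamma$.

We next bound $\langle u'_k,u'_k\rangle$ from below. Write $f=f_{\theta_i/\delta_k}$. Let $E$ be the set of $x$ such that
$$|x_j|\le b\text{ for all }j,\qquad\delta_k\le\theta_i^\top x_1\le2\delta_k,\qquad\theta_i^\top x_j\le-b/2\text{ for }2\le j\le n-1.$$
For $r_0$ small, $E$ has volume at least $c\delta_k$. Also $f(2x,1)-f(x,1)\ge c$ on $E$, because $\sigma(2t)-\sigma(t)$ is positive on $[1,2]$ and products $2,\dots,n-1$ contribute $O(e^{-b/(2\delta_k)})$. On the other hand, $\Pi f$ takes the same value at $(x,1)$ and $(2x,1)$. Since $p$ is bounded below on $E\cup2E$,
$$c\delta_k\le\int_E\big(f(2x,1)-f(x,1)\big)^2dx\le C\langle f-\Pi f,f-\Pi f\rangle=C\delta_k\langle u'_k,u'_k\rangle.$$

By this bound and (A.12), we can fix $\Gamma$ so that the Gram matrix of $(u'_k)$ is at least $c_2^2I$ and that of $(u_k)$ is at most $C_4I$.

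The vector $(W(u'_k))_k$ is independent of the restriction of $W$ to the range of $\Pi$, and that restriction determines $A_i$. On an enlarged probability space we may therefore write
$$W(u_k)=Y_k+c_2\xi_k.$$
Here the $\xi_k$ are i.i.d. standard normal and independent of $(Y,\mathbf 1_{A_i})$, and $Y$ is centered Gaussian with covariance at most $C_4I$. In particular, $\mathbb E\exp(|Y|^2/(4C_4))\le2^{J/2}$. For a large constant $M$, (A.10) gives
$$\Pr\big(|Y|^2>M^2J/2\big)\le\big(\sqrt2\,e^{-M^2/(8C_4)}\big)^J\le C\epsilon^D.$$

When $|Y|^2\le M^2J/2$, at least $J/2$ indices have $Y_k\ge-M$. For each of them, (A.11) requires $\xi_k\le(M+C_3)/c_2$, an event of fixed probability less than one. By (A.10), there is $c_1\in(0,1]$ such that
$$\Pr\big(A_i\text{ and (A.11)}\big)\le C\epsilon^D+C\epsilon^{2c_1}\Pr(A_i).$$
Sum over $i$, apply (A.9) with $\zeta=c_1$, and add the exceptional probability $C\epsilon$. □

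### A.5. Proofs of Theorem 2 and its corollaries

We use Proposition 1 of Berthet and Mason (2006). It applies to a uniformly bounded, pointwise measurable class with covering numbers as in (A.1). It couples the empirical process with its Gaussian limit so that, with probability at least $1-T^{-2}$, their uniform distance is at most $CT^{-1/(2+5V)}\log T$.

Apply it to $\{f/g:f\in\mathcal F\}$, whose empirical process is $Z_T(f)=\sqrt T\,(P_T(f/g)-1)$. The limit $G$ has covariance $\langle f,f'\rangle-1$, so it has the law of $W(f)-W(g)$. Both (A.5) and Proposition 1 concern increments only, so they apply to $G$. For some $\tau\in(0,1/4)$, we obtain $\sup_{\mathcal F}|Z_T-G|\le CT^{-\tau}$.

Fix a small $\eta>0$. Work on the intersection of this coupling event, the events of (A.2) and Theorem 1, and the complement of the event in (A.5) with $\delta=T^{-a}$. We may assume that $T$ is large, so that $\hat g\ge c$.

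Suppose that $\operatorname{rad}(f^*)>T^a$ and $\Psi(f^*)>1-1/T$. By (1), $P_T[(f-f^*)/\hat g]\le1/T$ for every type $f$. Hence
$$\begin{aligned}Z_T(f)-Z_T(f^*)&\le T^{-1/2}+\sqrt T\,\|1-g/\hat g\|_\infty\,P_T\big(|f-f^*|/g\big)\\&\le T^{-1/2}+CT^\eta\big(\|f-f^*\|_1+\Delta\big).\end{aligned}$$
By (A.3), some unit vector $\theta$ has $\|f^*-d_\theta\|_1\le CT^{-a}$, and so $|G(f^*)-G(d_\theta)|\le T^{-a/3}$. Thus $G$ satisfies (2) with
$$L=CT^\eta,\qquad\epsilon=T^{-\min\{\tau,a/3\}}.$$
By Proposition 1, this has probability at most $CT^{(2D+8)\eta-c_1\min\{\tau,a/3\}}$. Neither $c_1$ nor $\tau$ depends on $\eta$, so we can choose $\eta$ to make the exponent negative. □

**Proof of Corollary 1.** By Theorem 1 of JSV, the loss of the iterates $g^{(k)}$ converges to its minimum. By compactness and strict convexity, $g^{(k)}(x^t,y^t)\to\hat g(x^t,y^t)$ for each $t$. Thus $\Psi_k(f):=P_T(f/g^{(k)})$ converges to $\Psi(f)$ uniformly in $f$. For large $k$, Theorem 2 gives $\Psi_k<1$ on all boundary types. But the next type generated maximizes $\Psi_k$, so it has $\Psi_k\ge1$. Likewise, optimality of the proportions forces $\Psi_k=1$ on every type with positive weight. □

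**Proof of Corollary 2.** The first statement is Theorem 2. For the second, (A.7) holds with $M=1$ without Assumption 2. So $\|\hat g-g\|_2\le C\Delta^{1/2}$ with probability at least $1-1/T$. Apply Lemma 1 with $Q=Q_0$, $Q'=\hat Q$, $k=1$ and $R=T^{a'}$, where $a<a'<1/(2D)$. This gives
$$\pi_0\le C\big(T^{a'D/2}\|\hat g-g\|_2+T^{-a'}+T^{a-a'}+\hat Q(\operatorname{rad}>T^a)\big).$$
The first three terms tend to zero. □

### A.6. Proof of Theorem 3: Only boundary types

Let $e_{\mu,\omega}$ be the limit of the logit types with parameters $r(\mu,\omega)$ as $r\to\infty$. It chooses a product maximizing $\mu_j+\omega^\top x_j$. By the Gumbel representation, the logit type with parameter $(\mu,\omega)$ equals
$$\mathbb E\,e_{\mu+\varepsilon,\,\omega},\tag{A.13}$$
where $\varepsilon$ is a vector of Gumbel differences and has a positive continuous density on $\mathbb R^{n-1}$.

Suppose that this logit type maximizes $H(f)=\sum_tc_tf(x^t,y^t)$. Then $e_{\mu+\varepsilon,\omega}$ is almost surely a maximizer too. For each product $i$, it chooses $i$ in every period with positive probability. So for every $i$, the rule "always choose $i$" attains the maximum.

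Take $j=y^1$ and any $\ell\ne j$, and let $I=\{t:y^t\in\{j,\ell\}\}$. Let $t^*\in I$ maximize the first coordinate of $x^t_j-x^t_\ell$, and let $i$ be the member of $\{j,\ell\}$ other than $y^{t^*}$. A threshold on that coordinate separates $t^*$ from the rest of $I$.

Take $\omega'$ equal to plus or minus the first unit vector. We can then choose $\mu'$ so that $e_{\mu',\omega'}$ picks only from $\{j,\ell\}$, picks $y^{t^*}$ in period $t^*$, and picks $i$ in the other periods of $I$. Its value of $H$ exceeds that of "always choose $i$" by $c_{t^*}>0$, a contradiction. The statement about the NPMLE follows from (1). □

### A.7. Proof of Theorem 4: Slower convergence

**Step 1: perturbations of the truth.** Choose a compact set of parameters, with $\omega$ bounded away from zero, that has positive $Q_0$-mass. For each large integer $J\le T$, the pigeonhole principle gives $\bar\omega$, with $c\le|\bar\omega|\le C$, such that the part of this set where $|\omega-\bar\omega|\le1/J$ has mass at least $cJ^{-D}$.

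By (A.13), $g$ is a mixture of the types $e_{\mu,\omega}$. Put $t_l=3(b_1+2)l/J$ for $1\le l\le c'J$, where $c'$ is a small constant. Let block $l$ consist of the types $e_{\mu,\omega}$ with
$$|\omega-\bar\omega|\le1/J,\qquad|\mu_1+t_l|\le1/J,\qquad\mu_2,\dots,\mu_{n-1}\in[-M-1,-M].$$
Here $M$ is a constant so large that these types choose only product $1$ or $n$ on $K$. The blocks are disjoint, and each has mass at least $\alpha:=cJ^{-D-1}$ in the mixture.

Let $\bar e_l$ be the average of the types in block $l$ under that mixture. Let $e_l$ be a type that chooses $1$ when $\bar\omega^\top x_1$ exceeds $t_l+(b_1+2)/J$, and $n$ when it is smaller. Then $v_l=e_l-\bar e_l$ vanishes outside the slab $|\bar\omega^\top x_1-t_l|\le(b_1+2)/J$, and these slabs are disjoint. Also $v_l(x,1)=-1$ when
$$(b_1+1)/J<\bar\omega^\top x_1-t_l<(b_1+2)/J.$$

For $c'$ small, $v_l/g$ is therefore bounded, with mean zero and variance of order $1/J$. Comparing the second and fourth moments of its sample mean gives $\mathbb E\,[P_T(v_l/g)]_+\ge c/\sqrt{JT}$. Put
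$$F=\sum_l[P_T(v_l/g)]_+.$$
Since the slabs are disjoint, changing one observation changes $F$ by at most $C/T$. The Efron–Stein inequality gives $\operatorname{Var}F\le C/T$. Hence $F\ge c\sqrt{J/T}$ with probability at least $1-C/J$.

**Step 2: the optimality condition.** Let $v$ be $\alpha$ times the sum of those $v_l$ with $P_T(v_l/g)>0$. Then $g+v$ is a mixture of types, obtained by moving mass $\alpha$ from each selected block to $e_l$. Put $\zeta=v/g$ and $s=(\hat g-g)/g$, so that $|\zeta|\le C\alpha$ and $P_T\zeta=\alpha F$. By (1),
$$1\ge P_T\frac{1+\zeta}{1+s}\ge P_T[(1+\zeta)(1-s)].$$
Rearranging and using (A.2), we obtain
$$F\le\frac{P_Ts}{\alpha}+C\big(\|\hat g-g\|_1+\Delta\big).\tag{A.14}$$

**Step 3: bounding $P_Ts$.** We may suppose that $\|\hat g-g\|_1\le T^{-1/4}$, since otherwise the conclusion holds for any $\gamma\le1/4$. Then $Ps^2\le\delta^2$ with $\delta=CT^{-1/8}$.

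By (A.1) and Theorem 2.6.9 of van der Vaart and Wellner (1996), the class of mixtures has uniform log covering numbers at most $C\epsilon^{-2V/(V+2)}$. Its entropy integral up to $\delta$ is thus at most $C\delta^\lambda$, where $\lambda=2/(V+2)$. For a uniformly bounded class with this entropy integral, Theorem 2.1 of van der Vaart and Wellner (2011) gives
$$\mathbb E\sup_{Ps^2\le\delta^2}\sqrt T\,|(P_T-P)s|\le C\delta^\lambda\Big(1+\frac{\delta^\lambda}{\delta^2\sqrt T}\Big)\le CT^{-\lambda/8},$$
where the supremum is over functions $s=(g_Q-g)/g$. Since $Ps=0$, we have $P_Ts\le T^{-1/2-\lambda/9}$ with probability tending to one.

Take $J=\lfloor T^{\lambda/(9(D+1))}\rfloor$. Then $P_Ts/\alpha\le CT^{-1/2}$, and (A.14) and Step 1 give $\|\hat g-g\|_1\ge c\sqrt{J/T}$ for large $T$. Any positive $\gamma<\lambda/(18(D+1))$ therefore works. □
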